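# A deterministic incremental bundle method with optimal oracle complexity for nonsmooth convex semi-infinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Pang, Lv and Wang gave a finite termination theorem, without a rate, for an incremental bundle method for nonsmooth convex semi-infinite programs. We present a deterministic method that reaches the same approximate optimality condition, and we count its oracle calls. The index set is covered by $N$ cells, and one call inspects one cell inexactly. For feasible Lipschitz problems with a bounded domain and a bounded Lagrange multiplier, accuracy $\varepsilon$ takes $O(N\varepsilon^{-1}+\varepsilon^{-2})$ calls, independently of the number of variables. Without a multiplier bound, one factor $\ln(1/\varepsilon)$ is added. The best earlier dimension-free deterministic bound known to us is $O(N\varepsilon^{-2})$. We also prove the lower bound $\Omega(N\varepsilon^{-1}+\varepsilon^{-2})$ for deterministic methods in unrestricted dimension. For constraints that are Lipschitz in an index $y\in[0,1]^m$, the deterministic evaluation complexity of the bounded-multiplier class is $\Theta(\varepsilon^{-m-1})$.

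**Keywords** Semi-infinite programming · Nonsmooth optimization · Incremental bundle method · Oracle complexity

## 1 Introduction

In robust optimization, control and filter design, a decision must satisfy a constraint for every value of a continuous parameter. This leads to the semi-infinite program (SIP)

$$\min_{x\in X} f(x)\quad\text{s.t.}\quad c(x,y)\le0\quad\forall y\in Y, \tag{1.1}$$

which we study in the following setting:

- $X\subset\mathbf R^n$ is closed and convex, and $Y\subset\mathbf R^m$ is nonempty and compact.
- The functions $f$ and $c(\cdot,y)$ are convex and possibly nonsmooth.
- Each $c(x,\cdot)$ is upper semicontinuous, but need not be concave.

The max function and the improvement function of (1.1) are

$$h(x):=\max_{y\in Y}c(x,y),\qquad H_x(z):=\max\{f(z)-f(x),\,h(z)\}.$$

We call $v$ an *$(\eta,\varepsilon)$-certificate* for $\tilde x\in X$ if

$$\|v\|\le\eta,\qquad H_{\tilde x}(z)\ge H_{\tilde x}(\tilde x)+\langle v,z-\tilde x\rangle-\varepsilon\quad\forall z\in X. \tag{1.2}$$

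This is the approximate optimality condition behind the stopping test of Pang, Lv and Wang [18, Remark 1]. Their main result [18, Theorem 4.1] states that an incremental bundle method passes this test after finitely many steps. As in [7], the purpose of working with one constraint at a time is to avoid the expensive computation of $h$. However, the theorem bounds neither the number of steps nor the number of inner maximizations, so it does not say how much can be saved.

Classical discretization, reduction and exchange methods are surveyed in [11]. For inexact inner maximization, finite termination is proved in [19], and rates are given in [17] for cutting planes with a strongly convex objective and in [16] for a subgradient method. These methods approximately solve an inner problem at every iteration. If that takes $N$ evaluations, the subgradient method uses $O(N\varepsilon^{-2})$ evaluations in total. We know of no better dimension-free deterministic bound for Lipschitz convex data; see also the discussion in [5, Sect. 1.1].

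Better bounds are known under other conditions. For the maximum of $N$ sufficiently smooth functions, smoothing gives $\tilde O(N\varepsilon^{-1})$ [14, 5]. For sums of $N$ functions with proximal oracles, the deterministic complexity is of order $N\varepsilon^{-1}$ [21]. Random constraint sampling is analyzed in [20]. Randomized methods minimize the maximum of $N$ nonsmooth functions with $\tilde O(N\varepsilon^{-2/3}+\varepsilon^{-2})$ evaluations [2, 5].

This paper concerns deterministic methods, the class to which [18] belongs. Let $L$ be a Lipschitz constant, $R$ a sufficiently large search radius and $\lambda\in[0,\infty]$ a multiplier bound, all defined in Sect. 2.1. For feasible problems with $f$ bounded below, we obtain (1.2) and $h(\tilde x)\le\varepsilon$ with

$$O\left(\Big[N\frac{LR}{\varepsilon}+\Big(\frac{LR}{\varepsilon}\Big)^2\Big]\ln\Big(2+\min\Big\{\lambda,\frac{LR}{\varepsilon}\Big\}\Big)\right) \tag{1.3}$$

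oracle calls. When $\lambda$ is bounded, $\operatorname{diam}X\le R$, $\eta\le\varepsilon/R$ and $n$ is unrestricted, no deterministic method has a better order. For a Lipschitz index in $[0,1]^m$, the deterministic bound thus falls from $\varepsilon^{-m-2}$ to the optimal $\varepsilon^{-m-1}$. For large $N$ the randomized bound of [2] remains smaller, and our lower bound shows that this gap cannot be closed.

The method verifies different constraints at different points. It arranges that the averages of the points verified for the individual constraints all nearly coincide. Convexity then yields an almost feasible point.

Several ingredients come from earlier work. Projection onto cutting-plane level sets is from [9, 10], and the search over levels is standard [1, 10]. Lemma 4.1 adapts the telescoping argument of dual averaging [15]. Ordering data by vector balancing appears in [8] and, for smooth sums, in [12]. Constraint reweighting goes back at least to [6], and inverse-power potentials are used in [3, 4]. The lower bound uses the round-by-round adversary of [21] on a different construction.

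Section 2 collects the assumptions and three tools. Section 3 states the method, Sect. 4 proves (1.3), and Sect. 5 proves the lower bounds.

## 2 Preliminaries

### 2.1 Concepts and assumptions

We write $P_C$ for the Euclidean projection onto $C$, $N_X$ for the normal cone of $X$, and $h^+=\max\{h,0\}$. After a translation, the starting point is $0\in X$. It need not be feasible.

**Assumption 1** Problem (1.1) is feasible, $f$ is bounded below on $X$, and $f$ and all $c(\cdot,y)$ are $L$-Lipschitz on $X$.

For a radius $R$, put $B:=\{x\in X:\|x\|\le R\}$, and let $f_\varepsilon:=\inf\{f(x):x\in X,\ h(x)\le\varepsilon\}$. We call $R$ *sufficient* if $B=X$, or if some feasible $z$ satisfies

$$R\ge\|z\|+\frac{f(z)-f_\varepsilon+\varepsilon}{\eta}. \tag{2.1}$$

Every large $R$ is sufficient. For a sufficient $R$, let $f_B$ be the minimum of $f$ over the feasible points of $B$, and set

$$\lambda:=\inf\{\mu\ge0:\ f+\mu h^+\ge f_B\text{ on }B\}\in[0,\infty].$$

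Suppose that a solution $x^*$ has a KKT multiplier $\mu$ for $h\le0$, as it does under the constraint qualification of [18]. Then $f(x^*)-f_\varepsilon\le\mu\varepsilon$. Hence every $R\ge\|x^*\|+(1+\mu)\varepsilon/\eta$ is sufficient and gives $\lambda\le\mu$. The method does not need to know $\lambda$.

### 2.2 Treatment of the inner subproblem

Fix $\omega:=\varepsilon/7$ and a cover $Y=Y_1\cup\dots\cup Y_N$ by nonempty cells. The functions $h_i(x):=\sup_{y\in Y_i}c(x,y)$ are convex and $L$-Lipschitz, and $h=\max_i h_i$.

**Assumption 2** An oracle call at $x\in X$ returns, as requested, either $f(x)$ and a subgradient of $f$, or, for a chosen cell $i$, the value $c(x,y)$ and a subgradient of $c(\cdot,y)$ for some $y\in Y$ with $c(x,y)\ge h_i(x)-\omega$. The returned subgradients have norm at most $L$.

The case $N=1$ is the inexact inner oracle of [18]. At the other extreme, suppose that

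$$Y=[0,1]^m,\qquad |c(x,y)-c(x,y')|\le\Lambda\|y-y'\|_\infty\quad\forall x\in X,\ y,y'\in Y. \tag{2.2}$$

Take $N=\lceil 7\Lambda/(2\varepsilon)\rceil^m$ equal cubes as cells and return their centers. Each call is then a single function and subgradient evaluation.

We count oracle calls only. Subproblems built from $X$ and stored data are assumed to be solved exactly.

### 2.3 Bundle information

The bundle is a finite set of affine functions $l$. It defines the set $C$ of points of $B$ at which all of them are nonpositive. For $C\ne\emptyset$ and a stability center $w$, let

$$\psi(w,C):=\min_{x\in C}\left\{\tfrac12\|x\|^2-\langle w,x\rangle\right\}.$$

The minimizer is $P_C(w)$.

**Lemma 2.1** *For nonempty closed convex sets $C'\subset C\subset B$ and all $w,w'$,*

$$\psi(w,C')-\psi(w,C)\ge\tfrac12\|P_{C'}(w)-P_C(w)\|^2, \tag{2.3}$$

$$-\tfrac12\|w'-w\|^2\le\psi(w',C)-\psi(w,C)+\langle w'-w,P_C(w)\rangle\le0. \tag{2.4}$$

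*Proof* By strong convexity, every $x\in C$ satisfies

$$\tfrac12\|x\|^2-\langle w,x\rangle\ge\psi(w,C)+\tfrac12\|x-P_C(w)\|^2.$$

Taking $x=P_{C'}(w)$ gives (2.3). Subtracting $\langle w'-w,x\rangle$ and minimizing the right side over $\mathbf R^n$ gives the left inequality of (2.4). The right one follows by using $P_C(w)$ as a test point in $\psi(w',C)$. □

### 2.4 Weights and visiting order

Put $K:=N+1$ and $\tau:=12R$. For vectors $\Delta=(\Delta_0,\dots,\Delta_N)$, define $a_i:=(\tau^2+\|\Delta_i\|^2)^{1/2}$ and

$$\Phi(\Delta):=\min_{\theta>\max_i a_i}\left\{\theta+\frac{\tau}{3K}\sum_{i=0}^N\Big(\frac{\tau}{\theta-a_i}\Big)^3\right\}.$$

Then $\Phi(\Delta)\ge\max_i\|\Delta_i\|$ and $\Phi(0)=7\tau/3=28R$. At the unique minimizer $\theta$, set

$$s_i:=\theta-a_i,\qquad p_i:=\frac1K\Big(\frac{\tau}{s_i}\Big)^4. \tag{2.5}$$

The optimality condition for $\theta$ is $\sum_i p_i=1$.

**Lemma 2.2** *Suppose that $r_i\ge\max\{1,Kp_i\}$ and $\|d_i\|\le\sigma r_i^{-1/4}$ for all $i$, where $\sigma\le\tau/2$. Then*

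$$\Phi(\Delta+d)\le\Phi(\Delta)+\sum_i\frac{p_i}{a_i}\langle\Delta_i,d_i\rangle+\frac{9\sigma^2}{\tau}.$$

*Proof* Let $\zeta_i$ be the change in $a_i$. Since $a_i$ is a $1$-Lipschitz function of $\Delta_i$,

$$|\zeta_i|\le\|d_i\|\le\sigma\min\{1,s_i/\tau\}.$$

Hence $|\zeta_i|\le s_i/2$ and $\zeta_i^2/s_i\le\sigma^2/\tau$. Concavity of the square root gives $\zeta_i\le\langle\Delta_i,d_i\rangle/a_i+\sigma^2/(2\tau)$.

Keep the old $\theta$ in the definition of $\Phi(\Delta+d)$. The $i$th term changes from $p_is_i/3$ to $(p_is_i/3)(1-\zeta_i/s_i)^{-3}$. Since $(1-s)^{-3}\le1+3s+24s^2$ for $|s|\le1/2$, it increases by at most $p_i\zeta_i+8p_i\zeta_i^2/s_i$. Summing over $i$ proves the claim. □

The next lemma produces an order that spreads the repeated visits of each constraint evenly and keeps partial sums small.

**Lemma 2.3** *Let $S$ be a power of two. Consider $S$ labelled tokens, each carrying a vector of norm at most $1/K$. Suppose that tokens with equal labels carry equal vectors, and that the multiplicity of each label belongs to $\{1,2,4,\dots\}$. One can construct an order, with vectors $u_1,\dots,u_S$ and mean $\bar u$, such that:*

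(i) *a label of multiplicity $r$ occurs once in each of the $r$ consecutive blocks of length $S/r$;*

(ii) *$\|\sum_{t\in I}(u_t-\bar u)\|\le14\sqrt{|I|}/K$ for every interval $I\subset\{1,\dots,S\}$.*

*Proof* Starting from $\{1,\dots,S\}$, divide the tokens assigned to a dyadic interval $A$, $|A|\ge2$, between its two halves as follows. Labels occurring at least twice in $A$ are divided equally. The remaining tokens are even in number. Pair them, and send one token of each pair to each half.

Orient the pairs successively, so that each signed difference has a nonpositive inner product with the sum of the preceding ones. The difference $D_A$ between the vector sums of the left and right halves then satisfies

$$\|D_A\|^2\le\frac{|A|}{2}\Big(\frac2K\Big)^2=\frac{2|A|}{K^2}.$$

Multiplicities remain powers of two, so the construction continues recursively, and (i) holds.

The mean over a half of $A$ differs from the mean over $A$ by $\pm D_A/|A|$. Therefore $u_t-\bar u=\sum_{A\ni t}\pm D_A/|A|$. Sum this identity over $t\in I$. The coefficient of $D_A$ vanishes if $A\subset I$ or $A\cap I=\emptyset$. At most two other intervals of each length remain, and their coefficients have modulus at most $\min\{1/2,|I|/|A|\}$. Thus the norm in (ii) is at most

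$$\frac2K\sum_{j\ge1}\sqrt{2^{j+1}}\,\min\Big\{\frac12,\frac{|I|}{2^j}\Big\}\le\frac{4(2+\sqrt2)\sqrt{|I|}}{K}\le\frac{14\sqrt{|I|}}K,$$

where the sum was split into two geometric series at $2^j=2|I|$. □

## 3 A balanced incremental bundle method

For a level $\ell$, define the components $g_0:=f-\ell$ and $g_i:=h_i$, $1\le i\le N$. A call to component $i$ at $x$ gives an $L$-Lipschitz affine function $l$ with $l(x)\ge g_i(x)-\omega$. On $X$ we have $l\le f-\ell$ if $i=0$, and $l\le h$ otherwise.

We say that $\ell$ is *excluded* if we hold cutting-plane models $\check f\le f$ and $\check c\le h$ on $X$ such that

$$\max\{\check f-\ell,\ \check c\}>0\quad\text{on }B. \tag{3.1}$$

A model with no cuts equals $-\infty$. If $\ell$ is excluded, then $f(z)>\ell$ for every feasible $z\in B$.

The following procedure tests a level $\ell$ with a tolerance $\delta\in[\omega,LR]$. It uses the power of two $S$ with $3K\le S<6K$, and

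$$\rho:=\frac{\delta}{L},\qquad\gamma:=\min\{R,\,2^{-18}K\rho\},\qquad P:=\Big\lceil\frac{56R^2}{\gamma\rho}\Big\rceil. \tag{3.2}$$

#### Procedure LEVEL$(\ell,\delta)$

**Step 0 (Initialization).** Set $C:=B$ and $\Delta_i:=0$ for $i=0,\dots,N$.

**Step 1 (Order and centers).** Compute $a_i$ and $p_i$ from $\Delta$ as in Sect. 2.4. Let $r_i$ be the least element of $\{1,2,4,\dots\}$ with $r_i\ge Kp_i$. Create $r_i$ tokens with label $i$ and vector $p_i\Delta_i/(r_ia_i)$. Add blank tokens, with distinct new labels and zero vectors, until there are $S$ tokens. Order them by Lemma 2.3, and set

$$w_0:=0,\qquad w_t:=w_{t-1}-\gamma(u_t-\bar u),\quad t=1,\dots,S.$$

**Step 2 (Incremental cycle).** For $t=1,\dots,S$:

- (a) Compute $x:=P_C(w_{t-1})$. If token $t$ is blank, go to (c). Otherwise call its component at $x$ and obtain $l$.
- (b) If $l(x)>\delta$, make a *null step* by replacing $C$ with $C\cap\{l\le0\}$. After a null step, stop and report that $\ell$ is excluded if $C=\emptyset$, and return to (a) if $C\ne\emptyset$.
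- (c) Set $x_t:=x$ and $C_t:=C$.

**Step 3 (Averaging).** Let $\bar x$ be the mean of $x_1,\dots,x_S$. Let $\bar x_i$ be the mean of the $r_i$ points $x_t$ whose tokens have label $i$. Set $\Delta_i:=\Delta_i+\bar x_i-\bar x$ for all $i$. If fewer than $P$ cycles have been completed, go to Step 1. Otherwise report *success* and return the mean of the $P$ points $\bar x$.

Step 1 is well defined because $\sum_i r_i\le\sum_i(1+2Kp_i)=3K$. The token vectors satisfy $\|u_t\|\le1/K$ and $\sum_t\|u_t\|\le1$. The vector $\Delta_i$ records how far the points verified for component $i$ have drifted from the common average. Components with a large drift are visited more often.

#### Algorithm 1

**Step 0 (Input).** Choose $\varepsilon>0$, $\eta>0$ and $R\ge\varepsilon/L$.

**Step 1 (Initial level).** Set $\ell:=f(0)-2LR$, which is excluded by the linearization of $f$ at $0$. Let $\delta$ be the number of the form $2^j\omega$, $j\in\mathbf N$, in $(LR/2,LR]$.

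**Step 2 (Level search).** Run LEVEL$(\ell+k\delta,\delta)$ for $k=1,2,4,\dots$ until it succeeds. By bisection on the integers, find $k\ge1$ such that $\ell+(k-1)\delta$ is excluded and LEVEL$(\ell+k\delta,\delta)$ has returned a point $\tilde x$. Set $\ell:=\ell+(k-1)\delta$.

If a level of at least $f(0)+LR$ is excluded at any time, double $R$ and go to Step 1.

**Step 3 (Refinement).** If $\delta>\omega$, halve $\delta$ and go to Step 2.

**Step 4 (Optimality test).** With the models that exclude $\ell$, compute a minimizer $z^+$ over $B$ of

$$\mathcal M:=\max\{\check f-f(\tilde x),\ \check c\},$$

together with $G\in\partial\mathcal M(z^+)$, $\alpha\in N_X(z^+)$ and $\beta\ge0$ such that

$$G+\alpha+\beta z^+=0,\qquad\beta(R-\|z^+\|)=0. \tag{3.3}$$

Take $\beta=0$ if $B=X$. If $\|G+\alpha\|\le\eta$, stop. Otherwise double $R$ and go to Step 1.

The multipliers in (3.3) exist because $0\in X$ is interior to the ball. The bisection needs no monotonicity of the outcomes, since it keeps an excluded lower endpoint and a successful upper endpoint.

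## 4 Convergence results

We first analyze one run of LEVEL. Put $\nu:=35\gamma/\sqrt K$. Lemma 2.3(ii) and $S<6K$ give, in every cycle,

$$w_0=w_S=0,\qquad\|w_{t'}-w_t\|\le\nu\sqrt{(t'-t)/S}\quad(0\le t\le t'\le S). \tag{4.1}$$

Since $\gamma,\rho\le R$, we have $P\le57R^2/(\gamma\rho)$. Therefore

$$P\nu^2\le57\cdot35^2\,\frac{\gamma R^2}{K\rho}\le\frac{R^2}{2}. \tag{4.2}$$

Let $C_0$ denote the set $C$ at the start of a cycle. For a completed cycle, let $b$ be its number of null steps, and put

$$E:=\psi(0,C_S)-\psi(0,C_0)\ge0,\qquad d_i:=\bar x_i-\bar x.$$

The next two lemmas control the first-order and second-order terms in Lemma 2.2.

**Lemma 4.1** *Every cycle is finite. In a completed cycle, with $\Delta_i,a_i,p_i$ taken at its start,*

$$\gamma\sum_i\frac{p_i}{a_i}\langle\Delta_i,d_i\rangle+\frac{b\rho^2}{2}\le E+\frac{\nu^2}{2}. \tag{4.3}$$

*A cycle interrupted by $C=\emptyset$ has at most $9R^2/\rho^2$ null steps.*

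*Proof* A null step that leaves $C$ nonempty moves the projection by more than $\delta/L=\rho$. By (2.3), it raises $\psi(w_{t-1},C)$ by at least $\rho^2/2$. Since $B$ is bounded, this can happen only finitely often for each $t$.

Let $b_t$ be the number of null steps at token $t$. As $x_t=P_{C_t}(w_{t-1})$, relations (2.4) and (4.1) give

$$\psi(w_t,C_t)-\psi(w_{t-1},C_{t-1})\ge\frac{b_t\rho^2}{2}+\gamma\langle u_t-\bar u,x_t\rangle-\frac{\nu^2}{2S}. \tag{4.4}$$

The left sides sum to $E$, and

$$\sum_t\langle u_t-\bar u,x_t\rangle=\sum_t\langle u_t,x_t-\bar x\rangle=\sum_i\frac{p_i}{a_i}\langle\Delta_i,d_i\rangle.$$

This proves (4.3).

Now let a cycle be interrupted at token $t$ after $b$ null steps, and let $C$ be its last nonempty set. Sum (4.4) over the earlier tokens and add the increases at token $t$. Using $\psi(0,C_0)\ge0$ and $\sum_j\|u_j-\bar u\|\le2$, we get

$$\frac{(b-1)\rho^2}{2}\le\psi(w_{t-1},C)+2\gamma R+\frac{\nu^2}{2}\le\frac{R^2}{2}+\nu R+2\gamma R+\frac{\nu^2}{2}\le4R^2.$$

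Since $\rho\le R$, it follows that $b\le9R^2/\rho^2$. □

**Lemma 4.2** *In a completed cycle, $\|d_i\|\le6\,r_i^{-1/4}\sqrt{E+\nu^2}$ for every $i$.*

*Proof* Write $r=r_i$ and $t_j=jS/r$, and put

$$\xi_j:=P_{C_{t_j}}(w_{t_j}),\qquad e_j:=\psi(w_{t_{j-1}},C_{t_j})-\psi(w_{t_{j-1}},C_{t_{j-1}})\ge0.$$

Projections are nonexpansive and the sets $C_t$ are nested. Hence, for $t_{j-1}<t\le t_j$, relations (2.3) and (4.1) give

$$\|x_t-\xi_{j-1}\|\le\|w_{t-1}-w_{t_{j-1}}\|+\|P_{C_t}(w_{t_{j-1}})-\xi_{j-1}\|\le\frac{\nu}{\sqrt r}+\sqrt{2e_j}.$$

By Lemma 2.3(i), $d_i$ is the average, over the $r$ blocks, of one point of the block minus the block mean. With the Cauchy–Schwarz inequality, this yields

$$\|d_i\|\le\frac{2\nu}{\sqrt r}+2\Big(\frac2r\sum_{j=1}^re_j\Big)^{1/2}. \tag{4.5}$$

It remains to bound $\sum_j e_j$. The right inequality of (2.4) gives

$$e_j\le\psi(w_{t_j},C_{t_j})-\psi(w_{t_{j-1}},C_{t_{j-1}})+\langle w_{t_j}-w_{t_{j-1}},\xi_j\rangle.$$

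The increments of $w$ sum to zero, so after summing over $j$ we may replace $\xi_j$ by $\xi_j-\xi_0$. By (2.3) and (4.1),

$$\|\xi_j-\xi_0\|\le\|w_{t_j}\|+\|P_{C_{t_j}}(0)-P_{C_0}(0)\|\le\nu+\sqrt{2E}.$$

Each of the $r$ increments has norm at most $\nu/\sqrt r$. Thus

$$\sum_je_j\le E+\sqrt r\,\nu\big(\nu+\sqrt{2E}\big)\le2\sqrt r\,(E+\nu^2).$$

Substitution into (4.5) completes the proof. □

**Lemma 4.3** LEVEL$(\ell,\delta)$ *either excludes $\ell$ or returns $x\in B$ with $f(x)\le\ell+3\delta$ and $h(x)\le3\delta$. It makes at most $121(LR/\delta)^2$ null steps and*

$$O\big(NLR/\delta+(LR/\delta)^2\big)$$

*oracle calls, with an absolute implied constant.*

*Proof* If $C$ becomes empty, the stored cuts satisfy (3.1).

The bundle is kept from one cycle to the next, and $0\le\psi(0,C)\le R^2/2$. Together with (4.2), this shows that

$$\sum_{\text{completed cycles}}(E+\nu^2)\le R^2.$$

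In particular, $\sigma:=6\sqrt{E+\nu^2}\le6R=\tau/2$ in each completed cycle. Lemmas 2.2, 4.1 and 4.2 now give

$$\Phi(\Delta+d)+\frac{b\rho^2}{2\gamma}\le\Phi(\Delta)+\Big(\frac1\gamma+\frac{27}{R}\Big)(E+\nu^2).$$

After any number of completed cycles, with $b_{\rm tot}$ null steps in all, we therefore have

$$\Phi(\Delta)+\frac{b_{\rm tot}\,\rho^2}{2\gamma}\le28R+\frac{R^2}{\gamma}+27R\le\frac{56R^2}{\gamma}. \tag{4.6}$$

So $b_{\rm tot}\le112R^2/\rho^2$, and an interrupted cycle adds at most $9R^2/\rho^2$ null steps. The number of other calls is at most

$$3KP\le171\max\{KR/\rho,\ 2^{18}R^2/\rho^2\}.$$

This proves both counts.

Suppose that all $P$ cycles are completed and $x$ is returned. Every point accepted at a token with label $i$ satisfies $g_i\le\delta+\omega\le2\delta$. The mean of the $P$ points $\bar x_i$ is a convex combination of these points, and it equals $x+\Delta_i/P$. By (4.6) and (3.2), $\|\Delta_i\|/P\le\rho$. Hence $g_i(x)\le2\delta+L\rho=3\delta$ for every $i$. □

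We can now prove the main result.

**Theorem 4.1** *Let Assumptions 1 and 2 hold, and let $\varepsilon,\eta>0$.*

(i) *Algorithm 1 stops after finitely many oracle calls. The vector $G+\alpha$ is an $(\eta,\varepsilon)$-certificate for its output $\tilde x$. Moreover, $h(\tilde x)\le\varepsilon$, and $f(\tilde x)\le f(z)+\varepsilon$ for every feasible $z$ in the final set $B$.*

(ii) *If the initial radius $R\ge\varepsilon/L$ is sufficient, it is never doubled, and the number of oracle calls is bounded by (1.3) with an absolute implied constant. If $B=X$, then also $G+\alpha=0$.*

*Proof* For a fixed $R$, Step 2 is finite, because its increasing levels either produce a success or reach $f(0)+LR$. By Lemma 4.3, each completed Step 2 leaves an excluded level $\ell$ and a point $\tilde x\in B$ with

$$f(\tilde x)\le\ell+4\delta,\qquad h(\tilde x)\le3\delta. \tag{4.7}$$

At Step 4 we have $\delta=\omega$, so the bounds on $h(\tilde x)$ and $f(\tilde x)$ in (i) hold. Also $H_{\tilde x}(\tilde x)\le3\omega$, and (3.1) gives $\mathcal M(z^+)\ge-4\omega$.

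Put $v=G+\alpha$. For $z\in X$, the inequality $\langle\alpha,z-z^+\rangle\le0$ yields

$$H_{\tilde x}(z)\ge\mathcal M(z^+)+\langle G,z-z^+\rangle\ge-4\omega+\langle v,z-z^+\rangle. \tag{4.8}$$

By (3.3), $\langle v,-z^+\rangle=R\|v\|$, and hence

$$\langle v,z-z^+\rangle\ge\|v\|(R-\|z\|). \tag{4.9}$$

In particular, $\langle v,\tilde x-z^+\rangle\ge0$. Since $7\omega=\varepsilon$, relation (4.8) now gives the second inequality of (1.2). At $z=\tilde x$ it also shows that the aggregate value $\tilde m:=\mathcal M(z^+)+\langle G,\tilde x-z^+\rangle$ satisfies $H_{\tilde x}(\tilde x)-\tilde m\le\varepsilon$, which is the form of the test in [18, Theorem 4.1].

Let $R$ be sufficient. Then $B$ contains a feasible point, so no level of at least $f(0)+LR$ can be excluded. If $B=X$, then $v=0$. Otherwise take $z$ as in (2.1). We have $H_{\tilde x}(z)\le f(z)-f_\varepsilon$, so (4.8) and (4.9) give

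$$\|v\|(R-\|z\|)\le f(z)-f_\varepsilon+4\omega.$$

By (2.1), $\|v\|\le\eta$, and the algorithm stops. Repeated doubling eventually reaches a sufficient radius, which proves (i).

It remains to count the calls for a sufficient $R$. Every level of at least $f_B$ produces a success, and we always have $f_B-\ell\le3LR$. At the first execution of Step 2, this gives $f_B-\ell\le6\delta$. At the start of each later execution, (4.7) holds with $2\delta$ in place of $\delta$. If $\lambda<\infty$, it follows that

$$f_B\le f(\tilde x)+\lambda h^+(\tilde x)\le\ell+(8+6\lambda)\delta.$$

Thus $(f_B-\ell)/\delta\le\min\{8+6\lambda,\,21LR/\varepsilon\}$ in all cases. Each execution of Step 2 therefore runs LEVEL at most $O(\ln(2+\min\{\lambda,LR/\varepsilon\}))$ times. Summing the bound of Lemma 4.3 over $\delta=\omega,2\omega,4\omega,\dots$ gives (1.3). □

## 5 Lower complexity bounds

In this section $\operatorname{diam}X\le R$, so that $B=X$. A method knows $X$, $Y$ and the constants. It learns about $f$ and $c$ only by evaluating values and $x$-subgradients at points of $X\times Y$.

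Call an output $\tilde x\in X$ *acceptable* if it has an $(\varepsilon/R,\varepsilon)$-certificate, or if $h(\tilde x)\le\varepsilon$ and $f(\tilde x)\le f_B+\varepsilon$. Algorithm 1 achieves both properties.

### 5.1 A resisting oracle

**Theorem 5.1** *There is an absolute constant $c_0>0$ with the following property. Let $\varepsilon\le c_0\min\{\Lambda,LR\}$. Consider the problems, with $n$ unrestricted, that satisfy Assumption 1 and (2.2) and have $\operatorname{diam}X\le R$, a Slater point and $\lambda=0$. Any deterministic method that is acceptable on all of them needs, in the worst case, at least*

$$\max\left\{\Big\lfloor\frac{LR}{13\varepsilon}\Big\rfloor\Big\lfloor\frac{N_0}{2}\Big\rfloor,\ c_0\Big(\frac{LR}{\varepsilon}\Big)^2\right\},\qquad N_0:=\Big\lfloor\frac{\Lambda}{18\varepsilon}\Big\rfloor^m,$$

*evaluations. For $\varepsilon\le c_0LR$, the same bound holds for every $N_0\ge2$ if (2.2) is replaced by $Y=\{1,\dots,N_0\}$.*

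*Proof* For the second term, take $c\equiv-LR$ and let $X$ be a ball of diameter $R$. An acceptable point then minimizes $f$ within $2\varepsilon$. For $L$-Lipschitz convex $f$, small $\varepsilon/(LR)$ and sufficiently large dimension, this requires $\Omega((LR/\varepsilon)^2)$ evaluations by the classical deterministic lower bound [13].

For the first term, put $T:=\lfloor LR/(13\varepsilon)\rfloor$ and $q:=11TN_0$. Use one coordinate for each nonempty word of length at most $T$ over $\{1,\dots,q\}$. To each word of length $T$, associate the vector that equals $R/\sqrt{2T}$ on its $T$ prefixes and zero elsewhere. Let $X$ be the convex hull of these vectors. Its diameter is at most $R$.

Let $(j_1,\dots,j_T)$ be a word and let $\kappa_{ik}\in\{0,1\}$; both are chosen below. Let $\pi_k(x)$ be $\sqrt{2T}/R$ times the coordinate of $x$ indexed by $(j_1,\dots,j_k)$, and put $\pi_0=1$. On $X$ we have $1=\pi_0\ge\pi_1\ge\dots\ge\pi_T\ge0$. For $i=1,\dots,N_0$, define

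$$\varphi_i(x):=\max_{0\le r\le T}\left\{\sum_{k=1}^r\kappa_{ik}\big(\pi_{k-1}(x)-\pi_k(x)\big)-\frac{r}{10T}\right\}.$$

These convex functions take values in $[0,1]$ on $X$, and all of them vanish at the vertex $x^*$ of the chosen word. In each affine piece, every $\pi_k$ has a coefficient in $\{-1,0,1\}$. Hence $\varphi_i$ is $\sqrt2\,T/R$-Lipschitz.

Divide $[0,1]^m$ into $N_0=M^m$ equal cubes with centers $y_i$, where $M=\lfloor\Lambda/(18\varepsilon)\rfloor$. Set

$$f:=0,\qquad c(x,y):=9\varepsilon\max_i\left\{(1-2M\|y-y_i\|_\infty)^+\varphi_i(x)\right\}-\varepsilon.$$

For finite $Y$, set $c(x,i):=9\varepsilon\varphi_i(x)-\varepsilon$ instead. In either case, one evaluation involves at most one $\varphi_i$. The Lipschitz conditions hold, $h=9\varepsilon\max_i\varphi_i-\varepsilon$, the point $x^*$ is a Slater point, and $\lambda=0$. Taking $z=x^*$ in (1.2) shows that every acceptable point has $h(\tilde x)\le2\varepsilon$, that is,

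$$\max_i\varphi_i(\tilde x)\le\tfrac13. \tag{5.1}$$

Suppose that a method uses at most $T\lfloor N_0/2\rfloor$ evaluations. Adding unused evaluations if necessary, divide them into $T$ rounds of length $\lfloor N_0/2\rfloor$. In round $k$, answer using only the pieces $r\le k-1$, which are already fixed, and take the gradient of the first maximizing piece.

After round $k$, set $\kappa_{ik}=0$ if cell $i$ was queried in that round, and $\kappa_{ik}=1$ otherwise. Choose $j_k$ so that $\pi_k<1/(10T)$ at every point queried in the round, and also at the output if $k=T$. Such a choice exists. Indeed, there are at most $N_0$ such points, and at each of them the $q$ candidate values of $\pi_k$ sum to at most one. Some candidate therefore has total value at most $N_0/q<1/(10T)$.

The answers are consistent with the final functions. If cell $i$ was queried at $x$ in round $k$, then $\kappa_{ik}=0$. So each piece $r\ge k$ minus piece $k-1$ is at most $\pi_k(x)-1/(10T)<0$ at $x$.

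For each $k$, at least half of the $\kappa_{ik}$ equal one. Averaging the piece $r=T$ over $i$ gives

$$\max_i\varphi_i(\tilde x)\ge\tfrac12\big(1-\pi_T(\tilde x)\big)-\tfrac1{10}\ge\tfrac7{20}>\tfrac13.$$

This contradicts (5.1). □

### 5.2 Comparison of the upper and lower bounds

**Corollary 5.1** *Let $n$ be unrestricted, $\operatorname{diam}X\le R$ and $\varepsilon\le c_0LR$.*

(i) *Fix $m\ge1$ and $\lambda_0\in[0,\infty)$, and let $\varepsilon\le c_0\Lambda$. On problems satisfying Assumption 1, (2.2) and $\lambda\le\lambda_0$, the deterministic evaluation complexity of finding an acceptable point is*

$$\Theta\left(\Big(\frac\Lambda\varepsilon\Big)^m\frac{LR}{\varepsilon}+\Big(\frac{LR}{\varepsilon}\Big)^2\right),$$

*with constants depending only on $m$ and $\lambda_0$.*

(ii) *The deterministic evaluation complexity of minimizing the maximum of $N$ convex $L$-Lipschitz functions over $X$ within $2\varepsilon$ is $\Theta(NLR/\varepsilon+(LR/\varepsilon)^2)$.*

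*Proof* Part (i) combines Theorem 4.1, applied with the cubes of Sect. 2.2, and Theorem 5.1.

For (ii), let $F=\max_i f_i$ and compute $F(0)$. Minimize $Lt$ over $(x,t)\in X\times[-R,R]$ subject to $f_i(x)-F(0)-Lt\le0$ for all $i$. This problem has Lipschitz constant $\sqrt2L$, radius $\sqrt2R$ and $\lambda\le1$. Theorem 4.1 gives $F(\tilde x)\le\min_XF+2\varepsilon$ within the stated count. The lower bound follows from [13] and from the functions $9\varepsilon\varphi_i$ above. Their maximum has minimum value zero but exceeds $3\varepsilon$ at the output. □

For an interval of indices ($m=1$) and fixed data constants, the order in (i) is $\varepsilon^{-2}$, the same as for a single nonsmooth convex function. These are worst-case statements about oracle calls. The constants are large, the cost of the projections is not counted, and we have made no numerical tests. The lower bound uses very high dimension and does not exclude better bounds that depend on $n$. We do not know whether the logarithm in (1.3) can be removed when $\lambda$ is unbounded.

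## References

1. Aravkin, A.Y., Burke, J.V., Drusvyatskiy, D., Friedlander, M.P., Roy, S.: Level-set methods for convex optimization. Math. Program. **174**, 359–390 (2019)
2. Asi, H., Carmon, Y., Jambulapati, A., Jin, Y., Sidford, A.: Stochastic bias-reduced gradient methods. NeurIPS (2021). arXiv:2106.09481
3. Audibert, J.-Y., Bubeck, S.: Regret bounds and minimax policies under partial monitoring. J. Mach. Learn. Res. **11**, 2785–2836 (2010)
4. Batson, J., Spielman, D.A., Srivastava, N.: Twice-Ramanujan sparsifiers. SIAM J. Comput. **41**, 1704–1721 (2012)
5. Carmon, Y., Jambulapati, A., Jin, Y., Sidford, A.: Thinking inside the ball: near-optimal minimization of the maximal loss. COLT (2021). arXiv:2105.01778
6. Clarkson, K.L.: Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM **42**, 488–499 (1995)
7. Gaudioso, M., Giallombardo, G., Miglionico, G.: An incremental method for solving convex finite min-max problems. Math. Oper. Res. **31**, 173–187 (2006)
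8. Harvey, N., Samadi, S.: Near-optimal herding. COLT (2014)
9. Kiwiel, K.C.: Proximal level bundle methods for convex nondifferentiable optimization, saddle-point problems and variational inequalities. Math. Program. **69**, 89–109 (1995)
10. Lemaréchal, C., Nemirovskii, A., Nesterov, Y.: New variants of bundle methods. Math. Program. **69**, 111–147 (1995)
11. López, M.A., Still, G.: Semi-infinite programming. Eur. J. Oper. Res. **180**, 491–518 (2007)
12. Lu, Y., Guo, W., De Sa, C.: GraB: finding provably better data permutations than random reshuffling. NeurIPS (2022)
13. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
14. Nesterov, Y.: Smooth minimization of non-smooth functions. Math. Program. **103**, 127–152 (2005)
15. Nesterov, Y.: Primal-dual subgradient methods for convex problems. Math. Program. **120**, 221–259 (2009)
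16. Nishijima, M., Poirion, P.-L., Takeda, A.: Inexact subgradient algorithm with a non-asymptotic convergence guarantee for copositive programming problems. arXiv:2510.27160 (2025)
17. Oustry, A., Cerulli, M.: Convex semi-infinite programming algorithms with inexact separation oracles. Optim. Lett. **19**, 437–462 (2025)
18. Pang, L.-P., Lv, J., Wang, J.-H.: Constrained incremental bundle method with partial inexact oracle for nonsmooth convex semi-infinite programming problems. Comput. Optim. Appl. **64**, 433–465 (2016)
19. Schmid, J., Poursanidis, M.: Approximate solutions of convex semi-infinite optimization problems in finitely many iterations. arXiv:2105.08417 (2021)
20. Wei, B., Haskell, W.B., Zhao, S.: Corporative stochastic approximation with random constraint sampling for semi-infinite programming. arXiv:1812.09017 (2018)
21. Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. NeurIPS (2016)
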